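# SAMPLE COMPLEXITY OF ESTIMATING GENERALIZED PARETO TAIL PROBABILITIES WITH AN UNKNOWN THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many independent samples of $X$ are needed to estimate $p_x=\mathbb P(X>x)$ within relative error $\delta\le1/2$ and with failure probability $\delta_0\le1/4$. Suppose that the tail is generalized Pareto above a threshold exceeded with probability $q$. For a known threshold and shape $0<\xi<1/2$, Ahn et al. (2025) obtained a bound of order $q^{-1}\log^{2+1/\xi}(q/p_x)$. We lower the exponent to $2$ for every $\xi>0$, using an estimator that is given an upper bound $\bar\xi$ on the shape but not the threshold. For large $x$, its sample size matches a local minimax lower bound for estimators that know the threshold, within any prescribed factor above one and uniformly in $\delta$ and $\delta_0$. The same estimator needs $O(1/p_x)$ samples for an arbitrary distribution, and $o(1/p_x)$ samples for each distribution in the Fréchet domain of attraction with shape at most $\bar\xi$.

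## 1 INTRODUCTION

Flood defenses, insurance reserves and capital requirements are set from small probabilities $p_x=\mathbb P(X>x)$ that often have to be inferred from observations of $X$ alone. The empirical frequency needs no model, but its sample size grows like $1/p_x$. Extreme value theory (EVT) offers the peaks-over-threshold (POT) alternative, in which a generalized Pareto distribution (GPD) is fitted above a lower threshold and extrapolated to $x$.

Ahn et al. (2025) asked how many samples this alternative needs to achieve relative error $\delta$ with probability $1-\delta_0$. Their main results, Propositions 8 and 9, assume an exact GPD tail with shape $0<\xi<1/2$ above a known threshold that is exceeded with probability $q$. With $L=\log(q/p_x)$, they give proof sketches that, for large $x$, a sample size of order

$$\frac{\log(1/\delta_0)}{q}\left(\frac L\delta\right)^{2+1/\xi}\tag{1}$$

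suffices, with constants depending on $\delta_0$ and on the distribution. The exponent always exceeds four. They conclude that the naive estimator may be preferable for probabilities as small as $10^{-6}$.

In this paper, we determine the sample complexity of this problem when $\delta\le1/2$, $\delta_0\le1/4$, and $\xi$ lies in a given, arbitrarily long, interval $[0,\bar\xi]$. For an exact GPD tail and every $x$ above the threshold with $p_x\le1/2$, it is

$$\frac{\log(1/\delta_0)}{q\delta^2}\,(1+L)^2\,(1+\min\{L,1/\xi\})^2\tag{2}$$

up to factors depending only on $\bar\xi$. For a fixed distribution with $\xi>0$ and $x\to\infty$, the leading term is

$$\left(1+\frac1\xi\right)^2\frac{z^2L^2}{qh^2},\qquad z:=\Phi^{-1}(1-\delta_0/2),\quad h:=\frac12\log\frac{1+\delta}{1-\delta},\tag{3}$$

where $\Phi$ is the standard normal distribution function. This holds uniformly in $\delta$ and $\delta_0$, so it covers the choice $\delta_0\le p_x$ suggested in Remark 1 of Ahn et al. (2025). Our lower bound applies to estimators that know the threshold, whereas our estimator does not know it. Hence *an unknown threshold costs nothing in the leading constant*.

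The upper bound also allows approximate GPD tails. On von Mises classes with polynomial decay and shape bounded away from zero and infinity, the same estimator attains the minimax order as $p_x\to0$, without knowing the decay rate.

The closest earlier work is the asymptotic theory of GPD fitting (Smith 1987; de Haan and Ferreira 2006, Section 4.4). For a suitable given threshold and a fixed confidence level, its normal approximation predicts (3), and we do not claim the variance formula as new. Our contribution is a finite-sample guarantee with this constant, at all confidence levels and with a data-driven threshold, together with its converse. Minimax lower bounds for tail indices and quantiles are due to Hall and Welsh (1984), Drees (2001) and Novak (2014), and efficiency under moderate deviations is studied by Ermakov (2004). Data-driven thresholds are analyzed by Hall and Weissman (1997), Grama and Spokoiny (2008), Carpentier and Kim (2015), Boucheron and Thomas (2015) and Lederer et al. (2025). The finite-sample bounds of the last three papers lose an iterated logarithm, which Carpentier and Kim (2015) show to be unavoidable for rate-adaptive estimation of the tail index.

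We avoid that loss because the accuracy is prescribed. We lower the threshold only until the estimated variance meets the target, and never try to detect where the model fails. This borrows the fixed-width principle of Stein (1945) and Chow and Robbins (1965). Gösgens et al. (2026) likewise suggest deriving the number of order statistics in the Hill estimator from a target tolerance and error exponent. In our problem, that number depends on the unknown distribution and has to be estimated.

Section 2 fixes the accuracy criterion. Section 3 constructs the estimator and proves the upper and lower bounds. Section 4 treats the Fréchet domain of attraction, Section 5 evaluates the leading constant, and Section 6 concludes.

## 2 BACKGROUND

Let $F$ be the distribution function of $X$, and write $\bar F=1-F$ and $\bar\Phi=1-\Phi$. Throughout, $\delta\in(0,1/2]$, $\delta_0\in(0,1/4]$ and $\bar\xi>0$. An estimator $\hat p_n$ based on $n$ i.i.d. samples is *accurate at $F$* if

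$$\mathbb P(|\hat p_n-p_x|>\delta p_x)\le\delta_0 .$$

Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $\bar\xi$. The quantities in (3) satisfy

$$\delta\le h\le1.1\,\delta,\qquad z\ge1.15,\qquad e^{-2z^2}\le\delta_0\le e^{-z^2/2}.$$

If $|Z-\log p_x|\le h$, then $\sqrt{1-\delta^2}\,e^Z$ has relative error at most $\delta$. Conversely, no number has relative error at most $\delta$ for two probabilities whose logarithms differ by more than $2h$. We also use the elementary inequality

$$\bar\Phi((1+\alpha)t)\le e^{-\alpha}\,\bar\Phi(t)\qquad(t\ge1,\ \alpha>0).\tag{4}$$

The following lemma handles all confidence levels at once.

**Lemma 1.** For each $\alpha\in(0,1]$ there is $c_\alpha>0$, depending only on $\alpha$, with the following property. If $W$ is a sum of independent centered variables, each bounded in absolute value by $c_\alpha\sigma/z$, and $\operatorname{Var}W\le\sigma^2$, then $\mathbb P(|W|>(1+\alpha)z\sigma)\le(1-\alpha/2)\delta_0$.

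*Proof.* For $c_\alpha\le\alpha$, Bernstein's inequality bounds the probability by $2e^{-(1+\alpha)z^2/2}$. This is at most $\bar\Phi(z)=\delta_0/2$ once $z\ge z_0(\alpha)$.

Now let $z<z_0$, so that $a:=\bar\Phi(z_0)\le\delta_0/2$. If $\operatorname{Var}W\le a\sigma^2$, Chebyshev's inequality suffices. Otherwise, the Berry–Esseen theorem and (4) give the bound $e^{-\alpha}\delta_0+2c_\alpha/\sqrt a$. Since $e^{-\alpha}<1-\alpha/2$ and $\delta_0\ge2a$, a small enough $c_\alpha$ works. □

## 3 GENERALIZED PARETO TAILS

For $\xi\ge0$ and $\beta>0$, the GPD with location $u$ has tail $\exp(-H_{u,\xi,\beta})$, where

$$H_{u,\xi,\beta}(y):=\int_u^y\frac{dy'}{\beta+\xi(y'-u)},\qquad y\ge u .$$

We say that $F$ has a *$b$-approximate GPD$(\xi,\beta)$ tail above $v$* if $\bar F>0$ everywhere and, with $\beta(u):=\beta+\xi(u-v)$ and $H_u:=H_{u,\xi,\beta(u)}$,

$$\left|\log\frac{\bar F(u)}{\bar F(y)}-H_u(y)\right|\le b\,(1+H_u(y))\qquad\text{for all }y\ge u\ge v.\tag{5}$$

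Note that $H_u(y)=H_v(y)-H_v(u)$. The tail is *exact* if $b=0$, which is the setting of Ahn et al. (2025). Condition (5) is a Potter-type bound, similar to the one used by Gösgens et al. (2026). It does not require $F$ to be continuous.

### 3.1 The Variance Function

Define

$$g_\xi(t)=\int_0^te^{-\xi s}ds,\quad M_\xi(t)=1+g_\xi(t),\quad \phi_\xi(t)=g_\xi(t)-e^{-\xi t},\quad B_\xi(L)=\int_0^L\phi_\xi(t)\,dt,$$

$$V_\xi(L)=1+L^2+(1+2\xi)B_\xi(L)^2 .$$

As $L\to\infty$, we have $V_\xi(L)\sim(1+1/\xi)^2L^2$ for $\xi>0$, and $V_0(L)\sim L^4/4$. The estimator uses the functions

$$w_{\xi,L}(t)=L+(1+2\xi)B_\xi(L)\phi_\xi(t),\qquad \psi_{\xi,L}(t)=\int_0^tw_{\xi,L}(s)\,ds-w_{\xi,L}(t).$$

The map $w\mapsto\psi$ is the correspondence between hazard perturbations and scores (Efron and Johnstone 1990). We drop subscripts when they are clear, and $E$ denotes a standard exponential variable.

**Lemma 2.** Let $\xi\in[0,\bar\xi]$, $L\ge0$ and $V=V_\xi(L)$.

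(a) For every linear combination $f$ of $e^{-\xi t}$ and $g(t)$, we have $\mathbb E[w(E)f(E)]=\int_0^Lf$. Moreover, $\mathbb E\psi(E)=0$ and $\mathbb E\psi(E)^2=\int_0^Lw=V-1$.

(b) We have $M(L)^2\le(1+L)M(L)\le5\sqrt V\le C(1+L)M(L)$. For all $t\ge0$,
$$|w(t)|\le C\sqrt V M(t),\qquad|\psi'(t)|\le C\sqrt V(1+t),\qquad|\psi(t)|\le C\sqrt V(1+t)^2 .$$

(c) The function $V_\xi$ is nondecreasing, and $V_\xi(L)\le e^L$.

*Proof.* (a) Since $1=e^{-\xi t}+\xi g$ and $\phi=(1+\xi)g-1$, the functions $1$ and $\phi$ span the space in question. Direct integration gives $\mathbb E\phi(E)=0$ and $\mathbb E\phi(E)^2=1/(1+2\xi)$. This proves the first identity for $f=1$ and $f=\phi$, and shows that $\mathbb Ew(E)^2=\int_0^Lw=V-1$. For $W(t)=\int_0^tw$, integration by parts gives $\mathbb EW(E)=\mathbb Ew(E)$ and $\mathbb EW(E)^2=2\mathbb E[W(E)w(E)]$. The claims about $\psi=W-w$ follow.

(b) The function $g$ is increasing and concave, with $0\le g(t)\le t$. Thus $Lg(L)/2\le\int_0^Lg\le Lg(L)$. As $B(L)=\int_0^Lg-g(L)$, we get $|B(L)|\le(1+L)g(L)$ and
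$$(1+L)M(L)\le1+4L+2|B(L)|\le5\sqrt V.$$
The bounds on $w$ and $\psi$ follow from $|\phi|\le M$ and $|\phi'|\le1+\xi$.

(c) From $\phi'+\xi\phi=1$ and $\phi(0)=-1$, we get $\phi(L)=L-1-\xi B(L)$. Substituting into $V'=2L+2(1+2\xi)B\phi$ yields
$$V-V'=\big(L-1-(1+2\xi)B\big)^2\ge0,$$
so $V\le e^L$.

The increasing function $\phi$ vanishes at $L_0=\xi^{-1}\log(1+\xi)\ge2/(2+\xi)$, and $B\ge B(L_0)=(L_0-1)/\xi\ge-1/(2+\xi)$. For $\xi=0$, these expressions are read as limits. If $L\le L_0$, then $B\phi\ge0$. If $L>L_0$, then $\phi(L)=g(L-L_0)$, and $\xi g\le1$ gives
$$-(1+2\xi)B\phi\le\frac{1+2\xi}{2+\xi}\,g(L-L_0)\le L-L_0+\frac1{2+\xi}\le L .$$
In both cases $V'\ge0$. □

**Lemma 3.** Let $\xi,\xi'\in[0,\bar\xi]$ and $\beta,\beta'>0$ satisfy $|\xi'-\xi|\le\varepsilon$ and $|\beta'/\beta-1|\le\varepsilon$. Put
$$r(t)=(\beta'/\beta-1)e^{-\xi t}+(\xi'-\xi)g_\xi(t),\qquad R(t)=\int_0^tr,\qquad\Lambda(t)=\int_0^t\frac{ds}{1+r(s)} .$$
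Then $|r|\le\varepsilon M_\xi$ and $H_{u,\xi',\beta'}=\Lambda\circ H_{u,\xi,\beta}$. If $\varepsilon M_\xi(t)\le1/2$, then $\Lambda(t)\le2t$ and
$$|\Lambda(t)-t+R(t)|\le2\varepsilon^2tM_\xi(t)^2,\qquad V_{\xi'}(\Lambda(t))\le\big(1+C\varepsilon M_\xi(t)\big)V_\xi(t).$$

*Proof.* If $t=H_{u,\xi,\beta}(y)$, then $y-u=\beta e^{\xi t}g_\xi(t)$ and $dy/dt=\beta e^{\xi t}$. Hence $\beta'+\xi'(y-u)=\beta e^{\xi t}(1+r(t))$, which gives the composition formula. The bounds on $\Lambda$ follow from $|r|\le1/2$ on $[0,t]$ and $(1+r)^{-1}=1-r+r^2/(1+r)$.

Next, $\phi_{\xi'}(\Lambda(t))=(y-u-\beta')/(\beta'+\xi'(y-u))$, so
$$B_{\xi'}(\Lambda(t))=\int_0^t\frac{\phi_\xi(s)-(\beta'/\beta-1)e^{-\xi s}}{(1+r(s))^2}\,ds=B_\xi(t)+O\big(\varepsilon tM_\xi(t)^2\big).$$
Also, $|\Lambda(t)-t|\le2\varepsilon tM_\xi(t)$ and $\sqrt{1+2\xi'}\le(1+\varepsilon)\sqrt{1+2\xi}$. Since $\sqrt{V_\xi(t)}$ is the Euclidean norm of $(1,t,\sqrt{1+2\xi}B_\xi(t))$ and $tM_\xi(t)\le5\sqrt{V_\xi(t)}$, the triangle inequality gives the last claim. □

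### 3.2 The Estimator

Fix a slack $\gamma\in(0,1]$ and set $\alpha=\gamma/15$. Let $S$ be a sufficiently large constant depending only on $\gamma$ and $\bar\xi$. The proofs impose finitely many lower bounds on $S$.

Split the data into a pilot sample of size $n_1=\lceil\alpha n\rceil$, ordered as $Y_1\ge\dots\ge Y_{n_1}$, and a main sample $X_1,\dots,X_m$ with $m=n-n_1$. For $1\le i\le n_1/4$, let
$$u_i=Y_{4i},\qquad q_i=\frac{4i}{n_1},\qquad s_i=\frac{mq_i}{z^2}.$$
Fit a GPD above $u_i$ by the method of Pickands (1975):
$$\xi_i=\Pi\left(\log_2\frac{Y_i-Y_{2i}}{Y_{2i}-Y_{4i}}\right),\qquad\beta_i=\frac{Y_{2i}-Y_{4i}}{\int_0^{\log2}e^{\xi_it}dt},$$
where $\Pi$ is the projection onto $[0,\bar\xi]$. If either spacing vanishes, take $(\xi_i,\beta_i)=(0,1)$. Let $L_i=H_{u_i,\xi_i,\beta_i}(x)$ if $u_i<x$, and $L_i=0$ otherwise. With $V_i=V_{\xi_i}(L_i)$, the threshold is selected by

$$I=\min\left\{i:\ s_i\ge\max\{(1+\alpha)^4V_i/h^2,\ S\}\right\}.\tag{6}$$

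If no index qualifies, or if $u_I\ge x$, let $e^Z$ be the fraction of the main sample that exceeds $x$. Otherwise, let $T_j=H_{u_I,\xi_I,\beta_I}(X_j)$ for $X_j>u_I$, and

$$Z=\log q_I-L_I-1+\frac1{mq_I}\sum_{j:\,X_j>u_I}\Big(1+\psi_{\xi_I,L_I}(T_j\wedge\log s_I)\Big).\tag{7}$$

This is a truncated version of Le Cam's one-step correction (van der Vaart 1998, Section 5.7). Our estimator is $\hat p_n^{\mathtt A}=\sqrt{1-\delta^2}\,e^Z$. Besides the data, it uses only $x,\delta,\delta_0,\gamma$ and $\bar\xi$.

**Lemma 4.** Let $n\ge S$. There is an event $\mathcal E$, independent of the main sample and of probability at least $1-\alpha\delta_0/2$, on which the following hold for all $i\le n_1/4$ with $s_i\ge S$.

(a) If $\bar F(v)\ge(1+\alpha)q_i$, then $u_i>v$.

(b) If, in addition, (5) holds with $\xi\in[0,\bar\xi]$ and $b\le s_i^{-2/5}$, then
$$\max\left\{\left|\frac{\bar F(u_i)}{q_i}-1\right|,\ |\xi_i-\xi|,\ \left|\log\frac{\beta_i}{\beta(u_i)}\right|\right\}\le Cs_i^{-2/5}.$$

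*Proof.* Write $Y_l=F^{\leftarrow}(1-U_l)$, where $F^{\leftarrow}$ is the quantile function and $U_1\le\dots\le U_{n_1}$ are uniform order statistics. Then $Y_l>y$ if and only if $U_l<\bar F(y)$. For $\varepsilon\le1$, the binomial Chernoff bounds give
$$\mathbb P\big(|\log(n_1U_l/l)|>\varepsilon\big)\le e^{-l(\varepsilon-1+e^{-\varepsilon})}+e^{-l(e^\varepsilon-1-\varepsilon)}\le2e^{-l\varepsilon^2/3}.$$
Put $\kappa=n_1z^2/(4m)$, so that $s_i=i/\kappa$ and $\alpha z^2/4\le\kappa\le z^2$. Let $\mathcal E$ be the event that $|\log(n_1U_l/l)|\le(l/\kappa)^{-2/5}$ whenever $\kappa S\le l\le n_1$. Comparing the union bound with an integral gives
$$\mathbb P(\mathcal E^c)\le2e^{-\alpha z^2S^{1/5}/12}+2z^2\int_S^\infty e^{-\alpha z^2s^{1/5}/12}ds .$$
For large $S$, this is at most $(\alpha/2)e^{-2z^2}$ for all $z\ge1$, and hence at most $\alpha\delta_0/2$. On $\mathcal E$ we have $U_{4i}<(1+\alpha)q_i$, which proves (a).

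For (b), let $\varepsilon=s_i^{-2/5}$ and $l\in\{i,2i,4i\}$. Since $Y_l>v$, letting $u\uparrow y=Y_l$ in (5) shows that $\bar F(Y_l)\le U_l\le\bar F(Y_l-)\le e^b\bar F(Y_l)$. Thus $|\log(n_1\bar F(Y_l)/l)|\le2\varepsilon$, which gives the first bound.

By (5) again, $d_1=H_{Y_{4i}}(Y_{2i})$ and $d_2=H_{Y_{2i}}(Y_i)$ both equal $\log2+O(\varepsilon)$. Therefore
$$Y_{2i}-Y_{4i}=\beta(u_i)\int_0^{d_1}e^{\xi t}dt=(1+O(\varepsilon))\,\beta(u_i)\int_0^{\log2}e^{\xi t}dt,$$
$$Y_i-Y_{2i}=\beta(u_i)\int_{d_1}^{d_1+d_2}e^{\xi t}dt=(1+O(\varepsilon))\,2^\xi\beta(u_i)\int_0^{\log2}e^{\xi t}dt .$$
The bounds for $\xi_i$ and $\beta_i$ follow. □

### 3.3 Upper Bound

We can now state the main result.

**Proposition 5.** For every $\gamma\in(0,1]$ and $\bar\xi>0$, there is $S=S(\gamma,\bar\xi)$ such that the following hold with $K=2S$, for all $x$, $\delta\le1/2$ and $\delta_0\le1/4$.

(a) Assume that $F$ has a $b$-approximate GPD$(\xi,\beta)$ tail above some $v\le x$, with $\xi\in[0,\bar\xi]$. Let $q=\bar F(v)$, $L=H_{v,\xi,\beta}(x)$ and $V=V_\xi(L)$. If $b\sqrt V\le h/K$, then $\hat p_n^{\mathtt A}$ is accurate at $F$ whenever

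$$n\ge\frac{z^2}{q}\max\left\{(1+\gamma)\frac V{h^2},\ K\right\}.\tag{8}$$

(b) For any $F$ with $p_x>0$, the estimator is accurate at $F$ whenever (8) holds with $q=p_x$ and $V=1$.

For an exact tail, $L=\log(q/p_x)$ and the condition on $b$ is void. Since the estimator does not use $(v,\xi,\beta,b)$, the bound (8) can be minimized over all admissible choices of these quantities.

*Proof.* In case (b), put $v=x$. We condition on the uniform variables that generate the pilot sample, and assume that $\mathcal E$ occurs. It suffices to show that $|Z-\log p_x|\le h$ with conditional probability at least $1-(1-\alpha/2)\delta_0$.

*Step 1: the search stops above $v$.* Let $s^*=\max\{(1+\alpha)^5V/h^2,S\}$ and $k=\lceil\kappa s^*\rceil$, with $\kappa$ as in the proof of Lemma 4. Since $(1+\alpha)^9\le1+\gamma\le2$, condition (8) gives $nq\ge(1+\alpha)^4z^2s^*$. For large $S$, we also have $s^*\le s_k\le(1+\alpha)s^*$ and $m\ge n/(1+\alpha)^2$. Hence
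$$q_k=z^2s_k/m\le q/(1+\alpha).$$
In particular, $k\le n_1/4$, and $u_k>v$ by Lemma 4(a). In case (b), this gives $V_k=1$, so $I\le k$ and $u_I>x$.

In case (a), the assumption on $b$ gives

$$b\sqrt{s_k}\le(1+\alpha)^3\,b\,(\sqrt V/h+\sqrt S)\le S^{-1/2}.\tag{9}$$

Thus Lemma 4(b) applies to every $i\le k$ with $s_i\ge S$. If $u_k\ge x$, then $V_k=1\le V$. Otherwise, $H_{u_k}(x)\le L$, and $M_\xi(L)\le3V^{1/4}\le3s_k^{1/4}$ by Lemma 2(b). Apply Lemma 3 with unprimed parameters $(\xi,\beta(u_k))$ and primed parameters $(\xi_k,\beta_k)$. Together with Lemma 2(c), it gives
$$V_k\le(1+Cs_k^{-3/20})\,V_\xi(H_{u_k}(x))\le(1+\alpha)V .$$
So $k$ meets the condition in (6), and again $I\le k$. From now on, write $s=s_I$ and $u=u_I$.

*Step 2: the case $u\ge x$.* Here $p_x\ge q_I/(1+\alpha)$. This follows from Lemma 4(b) in case (a), and from $q_I\le q_k\le p_x$ in case (b). The variable $W=e^Z/p_x-1$ is a sum of independent centered terms. Its variance and the absolute value of each term are at most
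$$\frac1{mp_x}\le\sigma^2:=\frac{1+\alpha}{z^2s}.$$
For large $S$, we have $\sigma^2\le c_\alpha\sigma/z$. By Lemma 1, $|W|\le(1+\alpha)^{3/2}s^{-1/2}$ with the required probability. On that event, $|\log(1+W)|\le(1+\alpha)^2s^{-1/2}\le h$, by $s\ge S$ and (6). This settles the case $u\ge x$, and with it part (b).

*Step 3: the bias when $u<x$.* Let $\tau=\log s$ and $M=M_{\xi_I}(L_I)$, and let $w,\psi$ have subscripts $(\xi_I,L_I)$. Apply Lemma 3 with unprimed parameters $(\xi_I,\beta_I)$, primed parameters $(\xi,\beta(u))$, and $\varepsilon=Cs^{-2/5}\ge b$. By (6) and Lemma 2(b),

$$\sqrt{V_I}\le h\sqrt s,\qquad M\le3s^{1/4}.\tag{10}$$

For large $S$, both $\varepsilon M$ and $\varepsilon(1+\tau)^3$ are therefore at most $1/2$.

Let $T=H_{u,\xi_I,\beta_I}(X)$ and $Q(t)=\mathbb P(T>t\mid X>u)$. By (5) and Lemma 3, for $t\le\max\{\tau,L_I\}$,

$$\log Q(t)=-t+R(t)+O\big(\varepsilon^2tM_{\xi_I}(t)^2+b(1+t)\big).\tag{11}$$

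Since $|R(t)|\le\varepsilon(1+t)^2$, exponentiating gives
$$Q(t)=e^{-t}\left\{1+R(t)+O\big((\varepsilon^2+b)(1+t)^4\big)\right\},\qquad t\le\tau.$$
Suppose that $f$ is smooth with $|f'(t)|\le A(1+t)^3$. We have $\mathbb E[f(T\wedge\tau)\mid X>u]=f(0)+\int_0^\tau f'Q$ and $\int_\tau^\infty(1+t)^5e^{-t}dt=O(\varepsilon^2)$. Hence

$$\mathbb E[f(T\wedge\tau)\mid X>u]=\mathbb Ef(E)+\int_0^\infty f'(t)R(t)e^{-t}dt+O\big(A(\varepsilon^2+b)\big).\tag{12}$$

Take $f=\psi$. Because $\psi'(t)e^{-t}=-(w(t)e^{-t})'$, the integral in (12) equals $\mathbb E[w(E)r(E)]$, which is $R(L_I)$ by Lemma 2(a). Thus
$$\mu:=\mathbb E[\psi(T\wedge\tau)\mid X>u]=R(L_I)+O\big(\sqrt{V_I}(\varepsilon^2+b)\big).$$
In particular, $\mu=O(\varepsilon\sqrt{V_I})$, since $|R(L_I)|\le\varepsilon L_IM$.

Let $\varrho=\bar F(u)/q_I=1+O(\varepsilon)$. Then $\mathbb EZ=\log q_I-L_I-1+\varrho(1+\mu)$ and $p_x=q_I\varrho\,Q(L_I)$. Using (11) at $t=L_I$, we obtain
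$$\begin{aligned}\mathbb EZ-\log p_x&=(\varrho-1-\log\varrho)+(\varrho-1)\mu+(\mu-R(L_I))+O\big(\varepsilon^2L_IM^2+b(1+L_I)\big)\\&=O\big(\sqrt{V_I}\,(\varepsilon^2M+b)\big).\end{aligned}$$
By (9) and (10), it follows that

$$|\mathbb EZ-\log p_x|\le Ch\,(s^{-1/20}+b\sqrt s)\le ChS^{-1/20}.\tag{13}$$

*Step 4: the fluctuation when $u<x$.* Apply (12) to $f=(1+\psi)^2$, for which $A=CV_I$ and $\mathbb Ef(E)=V_I$. Since $mq_I=z^2s$,
$$\operatorname{Var}Z\le\frac{\varrho\,(1+C\varepsilon)V_I}{z^2s}\le\sigma^2:=\frac{(1+\alpha)V_I}{z^2s}.$$
The centered contribution of each observation to (7) is at most $C\sqrt{V_I}\tau^2/(z^2s)\le C\tau^2s^{-1/2}\sigma/z$ in absolute value. Lemma 1 therefore applies for large $S$. With the required probability, and by (6),
$$|Z-\mathbb EZ|\le(1+\alpha)^{3/2}\sqrt{V_I/s}\le(1+\alpha)^{-1/2}h .$$
Adding (13) gives $|Z-\log p_x|\le h$ when $S$ is large. □

### 3.4 Lower Bound

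Let $F$ have an exact GPD$(\xi,\beta)$ tail above $v\le x$, with $\xi\in[0,\bar\xi]$, and define $q,L,V$ as in Proposition 5. For $a\ge1$, let $\mathcal G(a)$ consist of the distributions with an exact GPD tail above the same $v$ and shape in $[0,\bar\xi]$, whose corresponding quantities satisfy $q'\ge q/a$ and $V'\le aV$. Proposition 5 shows that $\hat p_n^{\mathtt A}$ is accurate throughout $\mathcal G(a)$ once $n$ is at least $a^2$ times the right-hand side of (8). The next result applies to all estimators, including those that know $v$.

**Proposition 6.** Assume that $p_x\le1/2$.

(a) For each $\gamma\in(0,1)$ there is $K'=K'(\gamma,\bar\xi)$ such that, if $V/h^2\ge K'$, every estimator accurate throughout $\mathcal G(1+\gamma)$ has
$$n\ge(1-\gamma)\frac{z^2(V-q)}{qh^2}.$$
Accuracy is needed only at members whose parameters $(\log q',\xi',\log\beta')$ are within $K'h/\sqrt V$ of those of $F$. When $q=1$, it is needed only at GPDs with location $v$.

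(b) For any value of $V/h^2$, every estimator accurate throughout $\mathcal G(6)$ has $n\ge cz^2V/(qh^2)$.

*Proof.* (a) We use the classical reduction to tests along a least favorable submodel. Put $\alpha=\gamma/15$, $\varepsilon=h/\sqrt V$ and $D=V-q$. If $q\le3/4$, then $D\ge V/4$. Otherwise $L\ge\log(3/2)$, so $D\ge V-1\ge V/8$. In this proof, constants may depend on $\gamma$ and $\bar\xi$, and $o(1)$ refers to $\varepsilon\to0$, uniformly in all other quantities.

*Step 1: the alternatives.* Write $B=B_\xi(L)$, $w=w_{\xi,L}$ and $\psi=\psi_{\xi,L}$. Let $F_\theta$ have an exact GPD tail above $v$ with
$$q_\theta=\frac{qe^\theta}{1-q+qe^\theta},\qquad\xi_\theta=\xi+\theta\big(\xi L+(1+2\xi)B\big),\qquad\frac{\beta_\theta}\beta=1+\theta\big(L-(1+2\xi)B\big).$$
If $q<1$, its conditional law given $X\le v$ is that of $F$. These parameters give $r=\theta w$ in Lemma 3.

Let $J=\lceil2/\alpha\rceil$, $\Delta=2(1+\alpha)h/D$ and $\theta_j=\pm j\Delta$ for $0\le j\le J$, with a common sign. For $\theta$ between $0$ and $\theta_J$, we have $|\theta|\sqrt V=O(\varepsilon)$, so the parameters move by $O(\varepsilon)$. For small $\varepsilon$, one of the two signs keeps $\xi_\theta$ in $[0,\bar\xi]$, and we choose that sign. With $M=M_\xi(L)$, Lemma 2(b) gives $\varepsilon M\le3\sqrt\varepsilon$. Hence $F_\theta\in\mathcal G(1+\gamma)$ for small $\varepsilon$, by Lemma 3. By Lemmas 2 and 3,
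$$\frac{d}{d\theta}\log\bar F_\theta(x)=1-q_\theta+\int_0^L\frac{w}{(1+\theta w)^2}=D+O\big(|\theta|(1+VLM^2)\big)=D\big(1+O(\varepsilon M)\big).$$
So the numbers $\log\bar F_{\theta_j}(x)$ are monotone in $j$, with gaps larger than $2h$.

*Step 2: likelihood ratios.* Let $T=H_{v,\xi,\beta}(X)$ on $\{X>v\}$ and $T=0$ elsewhere. Put $\tau=3\log(1/\varepsilon)$, $A=\{T\le\tau\}$, and
$$\chi=\mathbb I\{X>v\}(1+\psi(T))-q,\qquad\zeta=q+\mathbb I\{X>v\}.$$
Under $F$, Lemma 2 gives $\mathbb E\chi^2=qD$ and $\mathbb E[\chi^2;A^c]=o(qD)$. Also, $\mathbb E\zeta^2=O(q)$. On $A$, we have $\theta\chi=O(\varepsilon\tau^2\zeta)$ and
$$\begin{aligned}\log\frac{dF_\theta}{dF}&=-\log(1-q+qe^\theta)+\mathbb I\{X>v\}\left(\theta-\log(1+\theta w(T))+\int_0^T\frac{\theta w}{1+\theta w}\right)\\&=\theta\chi+O(\varepsilon^2\tau^3\zeta).\end{aligned}$$
Moreover, $F_\theta(A^c)=O(q\varepsilon^3)$ by Lemma 3.

Fix two neighbors $P=F_{\theta_j}$ and $P'=F_{\theta_{j+1}}$. On $A$, define $\lambda=\frac12\log(dP'/dP)$ and $d\nu=\sqrt{dP\,dP'}$. Uniformly on $A$, we have $\lambda=o(1)$ and $d\nu/dF=1+o(1)$. The expansion above gives
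$$\int\lambda^2d\nu=(1+o(1))\,d^2,\qquad d^2:=\frac{\Delta^2qD}4=\frac{(1+\alpha)^2qh^2}D\in[q\varepsilon^2,10q\varepsilon^2].$$
Both $\int e^{\lambda}d\nu=P'(A)$ and $\int e^{-\lambda}d\nu=P(A)$ equal $1+o(d^2)$. Expanding their sum and their difference yields

$$\nu(A)=1-d^2/2+o(d^2),\qquad\int\lambda\,d\nu=o(d^2).\tag{14}$$

*Step 3: testing between neighbors.* Let $z'=z/(1+\alpha)\ge1$ and $N=\lceil z'^2/d^2\rceil$. Let $W$ be the sum of $N$ independent copies of $\lambda$ under $\nu/\nu(A)$. The two error probabilities of any test between $P^N$ and $P'^N$ sum to at least
$$\pi:=\int\min(dP^N,dP'^N)\ge\nu(A)^N\,\mathbb Ee^{-|W|}.$$
By Step 2, $\nu(A)^N=e^{-(1+o(1))z'^2/2}$, $\mathbb EW=o(z'^2)$ and $\operatorname{Var}W=(1+o(1))z'^2$.

We claim that $\pi\ge(1+\alpha)\delta_0$ for all small enough $\varepsilon$. If not, there is a sequence of counterexamples with $\varepsilon\to0$ along which $z'$ converges in $[1,\infty]$.

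If $z'\to\infty$, Jensen's inequality gives $\pi\ge e^{-(1+o(1))z'^2/2}$. Since $\delta_0\le e^{-z^2/2}$, we get $\pi/\delta_0\to\infty$.

If $z'\to y<\infty$, the summands of $W$ are uniformly $o(1)$, so $W$ converges in law to $yG$ with $G$ standard normal. Then
$$\liminf\pi\ge e^{-y^2/2}\,\mathbb Ee^{-y|G|}=2\bar\Phi(y)\ge e^\alpha\lim\delta_0$$
by (4). Both cases contradict the choice of the sequence, which proves the claim.

*Step 4: conclusion.* Suppose that an estimator with $n\le N$ is accurate at every $F_{\theta_j}$. By Step 1, the $J+1$ intervals of acceptable outputs are disjoint and ordered. Comparing the estimate with a point between two adjacent intervals gives a test between the corresponding neighbors. Under each $F_{\theta_j}$, the errors of the at most two tests involving it are disjoint events, each of which forces the estimator to fail. Summing over the $J$ tests gives $J(1+\alpha)\delta_0\le(J+1)\delta_0$, which is false. Hence
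$$n>N\ge\frac{z^2D}{(1+\alpha)^4qh^2}\ge(1-\gamma)\frac{z^2D}{qh^2}.$$

(b) By (a) with $\gamma=1/2$ and $D\ge V/8$, we may assume that $V/h^2<K'(1/2,\bar\xi)$. Obtain $F'\in\mathcal G(6)$ by multiplying the law of $X$ on $(v,\infty)$ by $e^{-3h}$ and placing the removed mass at $v$. Accuracy at both $F$ and $F'$ requires
$$2\delta_0\ge\int\min(dF^n,dF'^n)\ge(1-q+qe^{-3h})^n\ge e^{-3hqn}.$$
Since $\log(1/(2\delta_0))\ge z^2/4$, we get $nq\ge z^2/7\ge z^2V/(7K'h^2)$. □

Since $g_\xi(L)$ is of order $\min\{L,1/\xi\}$, Lemma 2(b) and Propositions 5(a) and 6(b) give (2). For a fixed $F$ and $x\to\infty$, we have $V\to\infty$. Propositions 5(a) and 6(a) then give the leading term $z^2V/(qh^2)$ within any prescribed factor, uniformly in $\delta$ and $\delta_0$. For $\xi>0$, this is (3).

## 4 FRÉCHET MAXIMUM DOMAIN OF ATTRACTION

We now drop the assumption of an exact GPD tail. The estimator is unchanged, and we take $\gamma=1$ for definiteness.

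A distribution lies in the Fréchet domain of attraction with shape $\xi>0$ exactly when $\bar F$ is regularly varying with index $-1/\xi$. Potter's bounds (Bingham et al. 1987, Theorem 1.5.6) then state that, for each $b>0$ and all large $v$,
$$\left|\log\frac{\bar F(u)}{\bar F(y)}-\frac1\xi\log\frac yu\right|\le b\left(1+\frac1\xi\log\frac yu\right),\qquad y\ge u\ge v .$$
This is (5) with $\beta=\xi v$.

**Proposition 7.** Let $F$ lie in the Fréchet domain of attraction with shape $\xi\in(0,\bar\xi]$, and fix $\delta$ and $\varepsilon>0$. For all sufficiently large $x$, uniformly in $\delta_0$, the estimator $\hat p_n^{\mathtt A}$ is accurate at $F$ whenever $n\ge\varepsilon z^2/p_x$.

*Proof.* Choose $L$ so large that $2e^{-L}\max\{2V_\xi(L)/h^2,K\}\le\varepsilon$. Set $b=h/(K\sqrt{V_\xi(L)})$, $v=xe^{-\xi L}$ and $\beta=\xi v$. For large $x$, condition (5) holds, and $\bar F(v)\ge e^Lp_x/2$ by regular variation. Proposition 5(a) now applies. □

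To quantify the saving, fix $\underline\xi\in(0,\bar\xi)$ and a continuous nonincreasing function $\omega:[0,\infty)\to(0,\infty)$ that tends to zero. Let $\mathcal M(\omega)$ consist of the laws of $U(E)$, where $U$ is positive and strictly increasing and
$$U(t)=U(0)\exp\int_0^t(\xi+\eta(s))\,ds,\qquad\xi\in[\underline\xi,\bar\xi],\quad|\eta|\le\omega .$$
Here $\eta(\log\,\cdot)$ is the von Mises function. For $a>0$ and $\ell=\log(1/p)$, define
$$\mathcal L_a=\max\{L\in[0,\ell]:L\,\omega(\ell-L)\le ah\},\qquad N_a(p)=\frac{z^2}{ph^2}\,(1+\mathcal L_a^2)\,e^{-\mathcal L_a}.$$

**Proposition 8.** There are positive constants $a_1,a_2,p_0,c,C$, depending only on $\underline\xi$ and $\bar\xi$, such that the following hold for every such $\omega$.

(a) The estimator $\hat p_n^{\mathtt A}$ is accurate at $F\in\mathcal M(\omega)$ whenever $n\ge CN_{a_1}(p_x)$.

(b) For every $x>0$ and $p\le p_0$, there are two members of $\mathcal M(\omega)$, with tail probabilities $p$ and $pe^{-3h}$ at $x$, such that every estimator accurate at both has $n\ge cN_{a_2}(p)$.

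*Proof.* (a) Let $p=p_x$ and $L=\mathcal L_{a_1}$. If $L\le1$, use Proposition 5(b). Otherwise, take $v=U(\ell-L)$, $\beta=\xi v$ and $b=2a_1h/(\underline\xi L)$. Then $\bar F(v)=pe^L$, and $b\le1$ for small $a_1$.

For $u=U(t)$ and $y=U(t')$ with $t'\ge t\ge\ell-L$, we have $\log(\bar F(u)/\bar F(y))=t'-t$. Since $\omega(\ell-L)\le a_1h/L$,
$$|H_u(y)-(t'-t)|\le\tfrac b2(t'-t).$$
This implies (5) and $H_v(x)\le2L$. By Lemma 2(b) and $M_\xi\le1+1/\underline\xi$, we have $\sqrt{V_\xi(H_v(x))}\le CL$. The condition on $b$ in Proposition 5(a) therefore holds for small $a_1$, and the right-hand side of (8) is at most $CN_{a_1}(p)$.

(b) We use a two-point argument in the manner of Hall and Welsh (1984), with the piecewise Pareto alternative of Novak (2014). Let $a_2=3\bar\xi$, $L_*=2\underline\xi/(\bar\xi-\underline\xi)$ and $p_0=e^{-L_*}$. Put $L=\max\{\mathcal L_{a_2},L_*\}\le\ell$, $\theta=3h/L$ and $\xi'=\bar\xi/(1+\theta)\ge\underline\xi$.

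Let $U_0(t)=xe^{\bar\xi(t-\ell)}$. Let $U_1$ agree with $U_0$ on $[0,\ell-L]$ and continue with logarithmic slope $\xi'$. The corresponding tail probabilities at $x$ are $p$ and $pe^{-3h}$. For $U_1$, we have $\eta=(\bar\xi-\xi')\mathbb I\{t<\ell-L\}$. This vanishes if $L=\ell$. If $L<\ell$, then $L\omega(\ell-L)\ge a_2h$, so $\bar\xi-\xi'\le\bar\xi\theta\le\omega(\ell-L)$. Thus both laws, $P_0$ and $P_1$, belong to $\mathcal M(\omega)$.

With $q=pe^L$, direct integration gives
$$\int\sqrt{dP_0\,dP_1}=1-q+\frac q{\cosh(\frac12\log(1+\theta))}\ge e^{-q\theta^2/8}.$$
Accuracy at both laws forces $\pi:=\int\min(dP_0^n,dP_1^n)\le2\delta_0$. By the Cauchy–Schwarz inequality,
$$e^{-nq\theta^2/4}\le\pi(2-\pi)\le4\delta_0(1-\delta_0)\le\delta_0^{1/5}\le e^{-z^2/10}.$$
Hence $n\ge2z^2L^2e^{-L}/(45ph^2)\ge cN_{a_2}(p)$. □

Two examples illustrate these bounds. In both, $\delta$ is fixed and $p\to0$.

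For a polynomially decaying von Mises function, $\omega(t)=Ae^{-\rho t}$, we have $\mathcal L_a\sim\ell$ and $e^{\ell-\mathcal L_a}=(A\mathcal L_a/(ah))^{1/\rho}$. Both bounds are then of order
$$\log(1/\delta_0)\left(\frac{\log(1/p)}\delta\right)^{2+1/\rho}.$$
The estimator attains this order without knowing $A$ or $\rho$, and without an iterated logarithm. Taking $\rho=\xi$ also explains (1). Its exponent is the minimax one for a von Mises class with the decay rate used in the analysis of Ahn et al. (2025), whereas the GPD model itself admits the exponent $2$.

For the slower decay $\omega(t)=A/(1+t)$, we get $N_a(p)=z^2p^{-A/(A+ah)+o(1)}$. The estimator improves on $1/p$ by a power of $p$, and no estimator achieves a polylogarithmic sample size over this class. Here the exponents in our upper and lower bounds differ.

## 5 NUMERICAL RESULTS

We evaluate the leading constant for a GPD with $\xi=1/2$, the shape used in the experiments of Ahn et al. (2025). Here $q=1$ and
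$$V=1+L^2+2\big(2L-6+6\sqrt{p_x}\big)^2.$$
For fixed $p_x$ and $\delta_0$ and $\delta\to0$, the central limit theorem shows that the naive estimator needs $(1+o(1))(z^2/h^2)(1-p_x)/p_x$ samples. Once $h^2\le V/K$, Proposition 5 shows that $(1+\gamma)(z^2/h^2)V$ samples suffice for $\hat p_n^{\mathtt A}$.

Table 1: Sample sizes in units of $z^2/h^2$ for small $\delta$, omitting the factor $1+\gamma$.

| $p_x$ | Naive | POT ($V$) | Ratio |
|---|---|---|---|
| $10^{-2}$ | 99 | 51.2 | 0.52 |
| $10^{-4}$ | 9,999 | 397 | 0.040 |
| $10^{-6}$ | 999,999 | 1,128 | 0.0011 |

More generally, Lemma 2(c) gives $V/q\le1/p_x$ for every exact GPD tail with $\xi\ge0$. The entries in Table 1 are evaluations of formulas, not simulation output. The constant $K$ produced by our proof is large and has not been computed, so the table does not certify a sample size at a particular tolerance such as $\delta=0.1$.

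## 6 CONCLUSION

For exact GPD tails with shape $\xi\in(0,\bar\xi]$, the sample complexity of estimating $p_x$ grows like $\log^2(q/p_x)/q$, with the leading constant in (3). That constant can be approached arbitrarily closely without knowing the threshold, however small the failure probability. The same estimator keeps the naive order $1/p_x$ for arbitrary distributions, and improves on it for each distribution in the Fréchet domain with shape at most $\bar\xi$. Negative shapes, sharp constants over von Mises classes, and a practical calibration of $S$ are not addressed here.

## REFERENCES

Ahn, D., S. Juneja, T. Pagare, and S. Samudra. 2025. "Data-Driven Estimation of Tail Probabilities under Varying Distributional Assumptions". In *2025 Winter Simulation Conference (WSC)*.

Bingham, N. H., C. M. Goldie, and J. L. Teugels. 1987. *Regular Variation*. Cambridge, UK: Cambridge University Press.

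Boucheron, S., and M. Thomas. 2015. "Tail Index Estimation, Concentration and Adaptivity". *Electronic Journal of Statistics* 9(2):2751–2792.

Carpentier, A., and A. K. H. Kim. 2015. "Adaptive and Minimax Optimal Estimation of the Tail Coefficient". *Statistica Sinica* 25(3):1133–1144.

Chow, Y. S., and H. Robbins. 1965. "On the Asymptotic Theory of Fixed-Width Sequential Confidence Intervals for the Mean". *The Annals of Mathematical Statistics* 36(2):457–462.

de Haan, L., and A. Ferreira. 2006. *Extreme Value Theory: An Introduction*. New York, NY: Springer.

Drees, H. 2001. "Minimax Risk Bounds in Extreme Value Theory". *The Annals of Statistics* 29(1):266–294.

Efron, B., and I. M. Johnstone. 1990. "Fisher's Information in Terms of the Hazard Rate". *The Annals of Statistics* 18(1):38–62.

Ermakov, M. S. 2004. "On Asymptotically Efficient Statistical Inference for Moderate Deviation Probabilities". *Theory of Probability and Its Applications* 48(4):622–641.

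Gösgens, M., B. P. G. van Parys, and B. Zwart. 2026. "Large and Moderate Deviations for Conservative Tail-Index Estimation". arXiv:2609.31127.

Grama, I., and V. Spokoiny. 2008. "Statistics of Extremes by Oracle Estimation". *The Annals of Statistics* 36(4):1619–1648.

Hall, P., and I. Weissman. 1997. "On the Estimation of Extreme Tail Probabilities". *The Annals of Statistics* 25(3):1311–1326.

Hall, P., and A. H. Welsh. 1984. "Best Attainable Rates of Convergence for Estimates of Parameters of Regular Variation". *The Annals of Statistics* 12(3):1079–1084.

Lederer, J., A. Sabourin, and M. Taheri. 2025. "Adaptive Tail Index Estimation: Minimal Assumptions and Non-Asymptotic Guarantees". arXiv:2505.22371.

Novak, S. Y. 2014. "Lower Bounds to the Accuracy of Inference on Heavy Tails". *Bernoulli* 20(2):979–989.

Pickands, J. 1975. "Statistical Inference Using Extreme Order Statistics". *The Annals of Statistics* 3(1):119–131.

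Smith, R. L. 1987. "Estimating Tails of Probability Distributions". *The Annals of Statistics* 15(3):1174–1207.

Stein, C. 1945. "A Two-Sample Test for a Linear Hypothesis Whose Power Is Independent of the Variance". *The Annals of Mathematical Statistics* 16(3):243–258.

van der Vaart, A. W. 1998. *Asymptotic Statistics*. Cambridge, UK: Cambridge University Press.
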